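# ASYMPTOTIC NORMALITY IN PARTIAL LINEAR MODELS: AN ELEMENTARY PROOF OF A THEOREM OF MAMMEN AND VAN DE GEER

Claude

*Autonomous unpublished manuscript*

Suppose that the mean of $Y$ given bounded scalar covariates $(x,z)$ is $F(\theta_0x+m_0(z))$. Mammen and van de Geer (1997) proved that the penalized quasi-likelihood estimator of $\theta_0$ is asymptotically normal under smoothness and nondegeneracy conditions, provided the fitted function has error $o_{\mathbf P}(n^{-1/4})$ and bounded roughness. We give a self-contained proof, in which a deterministic inequality for a reflected walk replaces empirical process theory. When the quasi-score weight is locally Lipschitz, the proof needs only second moments and no covering argument. One further approximation covers the weaker one-point condition of the original statement.

*AMS subject classifications.* Primary 62G05; secondary 62G20.

*Key words and phrases.* Asymptotic normality, penalized quasi-likelihood, reflected walk, total variation.

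## 1. Introduction.

We observe $n$ independent copies $(Y_i,T_i)$ of a pair $(Y,T)$ with law $P_0$, where $Y$ is real and $T=(X,Z)\in[0,1]^2$. For a known differentiable function $F$ with derivative $f$, the model is

$$E_0(Y\mid T)=F(g_0(T)),\qquad g_0(x,z)=\theta_0x+m_0(z).$$

Fix an integer $k\ge1$ and put $J^2(m)=\int_0^1(m^{(k)}(z))^2\,dz$. Let $\mathscr G$ consist of the functions $g(x,z)=\theta x+m(z)$ with $m$ in the Sobolev class $J(m)<\infty$, and set $J(g)=J(m)$. We suppose that $g_0\in\mathscr G$.

A working variance function $V\geq 0$ determines the quasi-likelihood $Q(y;\mu)=\int_y^\mu (y-s)/V(s)\,ds$ of Wedderburn (1974). The estimator $\hat g_n(x,z)=\hat\theta_nx+\hat m_n(z)$ maximizes

$$\frac1n\sum_{i=1}^nQ\bigl(Y_i;F(g(T_i))\bigr)-\lambda_n^2J^2(g) \tag{1.1}$$

over $\mathscr G$, where $\lambda_n$ may depend on the data. The quasi-score is $(y-F)l$, with weight $l=f/V(F)$.

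The main result of Mammen and van de Geer (1997), their Theorem 4.1, is an asymptotic linear expansion of $\hat\theta_n$. Its proof rests on three results:

- the entropy bound of Birman and Solomjak (1967) for Sobolev balls;
- a uniform comparison of empirical and theoretical norms;
- asymptotic equicontinuity under bracketing entropy [see Ossiander (1987)].

The accounts of such models in van de Geer (2000) and Kosorok (2008) are also based on entropy. Cheng and Shang (2015) obtain joint limits for both components, and ask less smoothness of the least favorable direction. They assume a concave, three times differentiable criterion, and use an eigenfunction expansion together with an empirical process concentration inequality.

Our aim is to prove the theorem without these tools. The difficulty lies in sums such as $\sum_i\varepsilon_i[l(\hat g_n(T_i))-l(g_0(T_i))]$, where the $\varepsilon_i$ are centered but $\hat g_n$ depends on all of them. When the observations are ordered by $Z$, the values of $\hat m_n-m_0$ form a small sequence of bounded variation. Lemma 2.1 treats all such sequences at once. It bounds the sum by the variation of the sequence, a sum of squares, and *one martingale that does not involve the sequence*. It then suffices to compute a variance.

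This argument applies when $l$ is Lipschitz near the range of $g_0$, as it is in all three examples of Mammen and van de Geer. For least squares and for logistic regression $l\equiv1$, and for exponential responses with logarithmic link $l(\xi)=e^{-\xi}$. The Lipschitz property is also what allows an entropy bound for $g$ to be passed on to $l(g)$ in the original proof. The hypothesis printed there is slightly weaker, however, since it compares $l(\xi)$ only with values of $l$ on the range of $g_0$. We prove the theorem under that hypothesis as well, at the price of one explicit finite approximation.

The rate of $\hat g_n$ and the boundedness of $J(\hat g_n)$ are hypotheses of the theorem, here as in the original. Mammen and van de Geer give sufficient conditions for them in separate results, which we neither use nor reprove.

Several ingredients are borrowed. The direction in which we perturb $\hat g_n$, and the expansion of the score, are those of Mammen and van de Geer. The first half of the proof of Lemma 2.1 is a form of the dynamic regret bound of Zinkevich (2003) for projected gradient descent. Summation by parts after a similar splitting of a path appears in Łochowski (2014). Rakhlin and Sridharan (2015) develop the principle that regret bounds yield martingale inequalities. We combine these ideas with an integration over level sets, which does the work usually assigned to symmetrization and contraction [Ledoux and Talagrand (1991)].

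Section 2 contains the assumptions and two lemmas. Section 3 states the theorem and proves it for Lipschitz $l$. Section 4 supplies the additional step for the one-point condition.

## 2. Assumptions, notation and technical tools.

### 2.1. Standing assumptions.

As in the original paper, we take the existence of the maximizer in (1.1) for granted, and assume that

$$\lambda_n=o_{\mathbf P}(n^{-1/4})\quad\text{and}\quad A=E_0\,\phi(T)\phi(T)^{\top}\text{ is nonsingular},$$

where $\phi(x,z)=(1,z,\dots,z^{k-1},x)^\top$.

The following conditions keep their original labels. There are positive constants $\eta_0,C_3,C_4$ such that, whenever $\xi_0\in g_0([0,1]^2)$ and $|\xi-\xi_0|\le\eta_0$,

$$|l(\xi_0)|\le C_3,\qquad |l(\xi)-l(\xi_0)|\le C_3|\xi-\xi_0|, \tag{A3}$$

$$|f(\xi_0)|\le C_4,\qquad |f(\xi)-f(\xi_0)|\le C_4|\xi-\xi_0|. \tag{A4}$$

We say that (A3′) holds if, in addition, $l$ is Lipschitz with constant $C_3$ on each of the intervals $[\xi_0-\eta_0,\xi_0+\eta_0]$.

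### 2.2. Notation.

Put $W=Y-F(g_0(T))$, $l_0=l(g_0)$ and $w=f(g_0)l_0\ge0$. Define

$$h_1(z)=\frac{E_0(Xw(T)\mid Z=z)}{E_0(w(T)\mid Z=z)},\qquad h_2(x,z)=x-h_1(z),\qquad I=E_0\,w(T)h_2^2(T).$$

When $h_1$ is bounded, these definitions give

$$E_0\bigl(w(T)h_2(T)\mid Z\bigr)=0,\qquad E_0\,w(T)h_2(T)X=I. \tag{2.1}$$

We write $\|g\|_n^2=n^{-1}\sum_ig^2(T_i)$, and abbreviate

$$\hat b=\hat\theta_n-\theta_0,\qquad \hat a=\hat m_n-m_0,\qquad \Delta_i=\hat bX_i+\hat a(Z_i),\qquad \rho_n=\sqrt n+n|\hat b|.$$

Remainders of order $o_{\mathbf P}(\rho_n)$ will turn out to be negligible.

The observations are renumbered so that $Z_1\le\dots\le Z_n$, with ties kept in their original order. The permutation depends only on the $Z_i$. It therefore preserves conditional independence and conditional centering, given either all the $Z_i$ or all the $T_i$. For $u\in\mathbf R^n$, let

$$v(u)=\sum_{i<n}|u_{i+1}-u_i|+|u_n|.$$

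### 2.3. Technical tools.

The first lemma involves no probability.

**LEMMA 2.1.** *Let $\eta,\kappa>0$, let $\varepsilon_1,\dots,\varepsilon_n$ be real numbers, and let $\psi_i$ be Lipschitz on $[-\eta,\eta]$ with constant $L_i$. There are numbers $H_i$ with $|H_i|\le2\eta L_i$, where $H_i$ depends on $\varepsilon_1,\dots,\varepsilon_n$ only through $\varepsilon_1,\dots,\varepsilon_{i-1}$, such that for every $u\in[-\eta,\eta]^n$,*

$$\Bigl|\sum_i\varepsilon_i[\psi_i(u_i)-\psi_i(0)]\Bigr|\le\kappa\,v(u)+\frac\eta\kappa\sum_iL_i^2\varepsilon_i^2+\sum_iH_i\varepsilon_i. \tag{2.2}$$

PROOF. Given real numbers $y_i$, let $R_0=0$ and let $R_i$ be the point of $[-\kappa,\kappa]$ nearest to $R_{i-1}+y_i$. The overshoot $d_i=R_{i-1}+y_i-R_i$ satisfies $R_id_i=\kappa|d_i|$. Hence $(R_{i-1}+y_i)^2\ge R_i^2+2\kappa|d_i|$, and summing gives

$$2\kappa\sum_i|d_i|\le\sum_i(y_i^2+2R_{i-1}y_i).$$

Since $y_i=(R_i-R_{i-1})+d_i$, summation by parts shows that for every $c\in[-1,1]^n$,

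$$\Bigl|\sum_iy_ic_i\Bigr|\le\kappa\,v(c)+\sum_i|d_i|\le\kappa\,v(c)+\frac1{2\kappa}\sum_iy_i^2+\frac1\kappa\sum_iR_{i-1}y_i. \tag{2.3}$$

For each level $\alpha\in[-\eta,\eta]$, apply (2.3) to

$$y_i(\alpha)=\varepsilon_i\psi_i'(\alpha),\qquad c_i(\alpha)=1\{\alpha<u_i\}-1\{\alpha<0\},$$

and call the resulting walk $R_i(\alpha)$. Now integrate over $\alpha$. We have

$$\int\psi_i'(\alpha)c_i(\alpha)\,d\alpha=\psi_i(u_i)-\psi_i(0),\qquad \int v(c(\alpha))\,d\alpha=v(u).$$

This gives (2.2) with $H_i=\kappa^{-1}\int R_{i-1}(\alpha)\psi_i'(\alpha)\,d\alpha$. □

For random $\psi_i$, we take $\psi_i'$ to be the upper limit of a fixed sequence of difference quotients, so that $H_i$ is measurable. The next lemma uses nothing about the estimator except

$$|\hat b|+\max_i|\hat a(Z_i)|=o_{\mathbf P}(1),\qquad\int_0^1\hat a'(z)^2\,dz=O_{\mathbf P}(1). \tag{2.4}$$

**LEMMA 2.2.** *Assume (2.4). Let $Z_i$, $x_i\in[0,1]$ and $\psi_i:\mathbf R\to\mathbf R$, $i\le n$, be measurable with respect to a $\sigma$-field $\mathscr F$. Suppose that $\psi_i(0)=0$ and that the $\psi_i$ have a common nonrandom Lipschitz constant $L$, not depending on $n$. If the $\varepsilon_i$ are independent and centered given $\mathscr F$, and $\sum_iE\varepsilon_i^2=O(n)$, then*

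$$\sum_i\varepsilon_i\psi_i\bigl(\hat bx_i+\hat a(Z_i)\bigr)=o_{\mathbf P}(\rho_n).$$

PROOF. Put $u_i=\hat a(Z_i)$. Choose nonrandom positive $\eta=\eta_n\to0$ such that $|\hat b|+\max_i|u_i|\le\eta$ with probability tending to one. On this event, $v(u)\le\int|\hat a'|+\eta=O_{\mathbf P}(1)$.

Consider the points $b_j=j\sqrt{\eta/n}$, $j\in\mathbf Z$, that lie in $[-\eta,\eta]$. For each of them, apply Lemma 2.1 to the functions $\psi_i(b_jx_i+\cdot)$, with $\kappa=\sqrt{n\eta}$. This yields

$$\Bigl|\sum_i\varepsilon_i\psi_i(b_jx_i+u_i)\Bigr|\le\sqrt{n\eta}\Bigl(v(u)+\frac{L^2}n\sum_i\varepsilon_i^2\Bigr)+D_j, \tag{2.5}$$

where $D_j=|\sum_i\psi_i(b_jx_i)\varepsilon_i|+|\sum_iH_{ij}\varepsilon_i|$. Both sums in $D_j$ are martingales, with predictable coefficients bounded by $2L\eta$. Thus $ED_j^2=O(n\eta^2)$ uniformly in $j$, and

$$E\max_j\frac{D_j^2}{(1+|j|)^2}\le\sum_j\frac{ED_j^2}{(1+|j|)^2}=O(n\eta^2).$$

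Round $\hat b$ toward zero to a point $b_j$. This changes the sum in the lemma by at most $L\sqrt{\eta/n}\sum_i|\varepsilon_i|=O_{\mathbf P}(\sqrt{n\eta})$. For this random index we have $|j|\le|\hat b|\sqrt{n/\eta}$, so that

$$D_j\le O_{\mathbf P}(\eta\sqrt n)\bigl(1+|\hat b|\sqrt{n/\eta}\bigr)=O_{\mathbf P}(\sqrt\eta)\,\rho_n.$$

The other term in (2.5) is $O_{\mathbf P}(\sqrt{n\eta})$. Since $\eta\to0$, the lemma follows. □

## 3. Asymptotic normality.

**THEOREM 3.1.** *Let the standing assumptions and* (A4) *hold, and let*

$$\|\hat g_n-g_0\|_n=o_{\mathbf P}(n^{-1/4}),\qquad J(\hat g_n)=O_{\mathbf P}(1), \tag{3.1}$$

$$J(h_1)<\infty,\qquad I>0. \tag{3.2}$$

*Suppose that one of the following holds:*

(a) (A3′), *and $E_0W^2<\infty$;*

(b) (A3), *$E_0W^4<\infty$, and $E_0(W^2\mid T)\le\sigma^2$ almost surely for some constant $\sigma$.*

*Then*

$$\sqrt n(\hat\theta_n-\theta_0)=\frac1{I\sqrt n}\sum_{i=1}^nW_il_0(T_i)h_2(T_i)+o_{\mathbf P}(1).$$

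*In particular, the limit law is normal with mean zero and variance $I^{-2}E_0[W^2l_0^2(T)h_2^2(T)]$.*

REMARK 3.1. Mammen and van de Geer assume that $E_0(e^{|W|/C_0}\mid T)\le C_0$, which implies all the moment conditions above. Their Theorem 4.1 is therefore contained in case (b). We do not need their conditions (4.3) and (4.4), on the conditional variance of $X$ and the density of $Z$, or their lower bound on $\lambda_n$.

PROOF OF THEOREM 3.1. The functions $l_0$, $w$ and $h_2$ are bounded, by (A3), (A4) and (3.2).

*Step 1: verification of (2.4).* Write $\Delta=\hat g_n-g_0$. Taylor expansion of $\hat a$ at zero gives $\Delta=\beta^\top\phi+e(z)$, where $e$ and its derivatives of order less than $k$ vanish at zero. By the Cauchy–Schwarz inequality,

$$\sup|e|\le\Bigl(\int_0^1 e'^2\Bigr)^{1/2}\le J(\hat a)=O_{\mathbf P}(1).$$

Hence $\|\beta^\top\phi\|_n=O_{\mathbf P}(1)$. The empirical version of $A$ converges to the nonsingular matrix $A$, so $\beta=O_{\mathbf P}(1)$. It follows that

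$$K_n=|\hat b|+\Bigl(\int_0^1\hat a'^2\Bigr)^{1/2}=O_{\mathbf P}(1),\qquad|\Delta(t)-\Delta(\tilde t)|\le K_n|t-\tilde t|^{1/2}.$$

Cover the support $\mathscr S$ of $T$ by finitely many open balls of diameter $\delta$ with centers in $\mathscr S$. Each ball has positive probability. So for some $c>0$, with probability tending to one, each ball contains at least $cn$ of the $T_i$. At one of these points $|\Delta|\le c^{-1/2}\|\Delta\|_n$. Therefore

$$\sup_{\mathscr S}|\Delta|\le c^{-1/2}\|\Delta\|_n+K_n\delta^{1/2}.$$

As $\delta$ is arbitrary, $\sup_{\mathscr S}|\Delta|=o_{\mathbf P}(1)$. By (2.1), $I\hat b=\int wh_2\Delta\,dP_0=o_{\mathbf P}(1)$, and (2.4) follows. We may now work on the event $\max_i|\Delta_i|\le\eta_0/2$.

*Step 2: reduction to an approximate score equation.* It suffices to show that

$$S_n:=\sum_iW_il_0(T_i)h_2(T_i)-\sum_iw(T_i)h_2(T_i)\Delta_i=o_{\mathbf P}(\rho_n). \tag{3.3}$$

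Indeed, the second sum in (3.3) equals

$$\hat b\sum_iw(T_i)h_2(T_i)X_i+\sum_iw(T_i)h_2(T_i)\hat a(Z_i)=nI\hat b+o_{\mathbf P}(\rho_n).$$

Here we used (2.1), the law of large numbers, and Lemma 2.2 with $\mathscr F=\sigma(Z_1,\dots,Z_n)$, $\varepsilon_i=w(T_i)h_2(T_i)$, $x_i=0$ and $\psi_i(u)=u$. So (3.3) gives

$$nI\hat b=\sum_iW_il_0(T_i)h_2(T_i)+o_{\mathbf P}(\sqrt n+n|\hat b|).$$

The sum on the right is $O_{\mathbf P}(\sqrt n)$. Thus $\hat b=O_{\mathbf P}(n^{-1/2})$, the remainder is $o_{\mathbf P}(\sqrt n)$, and the theorem follows.

*Step 3: the maximizing property.* For $|u|\le\eta_0$, put

$$q_i(u)=[Y_i-F(g_0(T_i)+u)]\,l(g_0(T_i)+u),\qquad r_i(u)=l(g_0(T_i)+u)-l_0(T_i).$$

Extend $r_i$ to $\mathbf R$ by keeping it constant beyond $\pm\eta_0$. By (A3) and (A4),

$$q_i(u)=W_il_0(T_i)-w(T_i)u+W_ir_i(u)+O(u^2), \tag{3.4}$$

where the constant in the remainder is nonrandom.

The function $\hat g_n+sh_2$ belongs to $\mathscr G$, so it does not improve on $\hat g_n$ in (1.1). After a change of variable in the integral defining $Q$, this says that for $|s|\le1$ with $|s|\sup|h_2|\le\eta_0/2$,

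$$\sum_i\int_{\Delta_i}^{\Delta_i+sh_2(T_i)}q_i(u)\,du\le n\lambda_n^2\bigl[J^2(\hat m_n-sh_1)-J^2(\hat m_n)\bigr]\le|s|B_n, \tag{3.5}$$

where $B_n=n\lambda_n^2J(h_1)[2J(\hat g_n)+J(h_1)]=o_{\mathbf P}(\sqrt n)$.

*Step 4: proof of (3.3) in case* (a). The $q_i$ are now continuous. Divide (3.5) by $|s|$ and let $s\to0$ from both sides, to get $|\sum_iq_i(\Delta_i)h_2(T_i)|\le B_n$. Insert (3.4), noting that $\sum_i\Delta_i^2=o_{\mathbf P}(\sqrt n)$ by (3.1). We find

$$S_n+\sum_iW_ih_2(T_i)r_i(\Delta_i)=o_{\mathbf P}(\sqrt n).$$

The last sum is $o_{\mathbf P}(\rho_n)$, by Lemma 2.2 with $\mathscr F=\sigma(T_1,\dots,T_n)$, $\varepsilon_i=W_ih_2(T_i)$, $x_i=X_i$ and $\psi_i=r_i$. This proves (3.3) and completes case (a). Only this step changes in case (b), and it is carried out in Section 4. □

## 4. The one-point condition.

Condition (A3) does not imply (A3′), as the example $g_0\equiv0$, $l(\xi)=1+\xi\sin(1/\xi)$ shows. Under (A3) we only know that $|r_i(u)|\le C_3|u|$. We therefore keep $s$ of order $n^{-1/2}$ in (3.5), in the manner of Pollard (1985), so that $r_i$ is averaged over a short interval. Lemma 2.1 is then applied around a step function close to $\hat a$. The step function comes from a simple case of the adaptive partitions of Birman and Solomjak (1967).

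**LEMMA 4.1.** *Let $M$ and $N$ be positive integers. There is a set of at most $(2MN+1)6^{(M+1)N}$ step functions on $[0,1]$, each of total variation at most $M+1$, with the following property. Every absolutely continuous $a$ with $|a(0)|\le M$ and $\int a'^2\le M$ is within uniform distance $2/N$ of one of them.*

PROOF. Divide $[0,1]$ into $N$ equal intervals $B$, and divide each $B$ into $n_B=1+\lfloor N\int_Ba'^2\rfloor$ equal cells. There are at most $K=(M+1)N$ cells. By the Cauchy–Schwarz inequality, $a$ oscillates by at most $1/N$ on each closed cell.

On each cell, replace $a$ by its value at the left endpoint, rounded down to a multiple of $1/N$. The error is at most $2/N$, and successive values differ by $0$ or $\pm1/N$. There are at most $2^K$ choices for the numbers $n_B$, at most $3^K$ for the jumps, and $2MN+1$ for the first value. □

**LEMMA 4.2.** *Assume (2.4), (3.1) and the moment conditions in* (b). *Let $\psi_i$ be locally absolutely continuous functions, determined by $T_i$ and $n$, such that for a constant $C$,*

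$$|\psi_i(u)|\le C(|u|+n^{-1/2}),\qquad|\psi_i'(u)|\le C(1+\sqrt n|u|)\quad\text{almost everywhere}. \tag{4.1}$$

*Then $\sum_iW_i\psi_i(\Delta_i)=o_{\mathbf P}(\rho_n)$.*

PROOF. Let $N=\lceil\sqrt n\rceil$. By (2.4), we may fix $M$ and work on the event where $|\hat b|+\max_i|\hat a(Z_i)|\le1$ and $\hat a$ satisfies the bounds of Lemma 4.1. For large $M$ and $n$, its probability is as close to one as we wish.

Consider all pairs $(b,p)$ with $b\in n^{-2}\mathbf Z\cap[-1,1]$ and $p$ one of the step functions of Lemma 4.1. There are at most $e^{cN}$ pairs, where $c$ depends only on $M$. For each pair, put

$$p_i=bX_i+p(Z_i),\qquad e_i=|p_i|+3/N.$$

By (4.1), $|\psi_i(p_i)|\le Ce_i$, and $\psi_i(p_i+\cdot)$ is Lipschitz on $[-2/N,2/N]$ with constant $CNe_i$.

Fix $\delta>0$ and use Lemma 2.1 with $\eta=2/N$ and $\kappa=\delta N$. For either sign and all $u\in[-2/N,2/N]^n$,

$$\pm\sum_iW_i\psi_i(p_i+u_i)\le\delta N\,v(u)+\frac{2C^2}\delta\sum_ie_i^2W_i^2+\sum_iG_iW_i. \tag{4.2}$$

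Here $G_i=H_i\pm\psi_i(p_i)$ is determined by $T_1,\dots,T_n$ and $W_1,\dots,W_{i-1}$, and $|G_i|\le5Ce_i$.

We bound the martingale as in Bercu and Touati (2008). For real $y$,

$$e^{y-y^2/2}\le(1-y+y^2/2)^{-1}\le1+y+y^2/2.$$

Taking $y=G_iW_i/\delta$ and conditioning successively, we obtain

$$E\exp\Bigl\{\frac1\delta\sum_iG_iW_i-\frac1{2\delta^2}\sum_iG_i^2(W_i^2+\sigma^2)\Bigr\}\le1.$$

By Markov's inequality, with probability at least $1-2e^{-N}$, all pairs and both signs satisfy

$$\sum_iG_iW_i\le(c+1)\delta N+\frac1{2\delta}\sum_iG_i^2(W_i^2+\sigma^2). \tag{4.3}$$

Now choose the pair in which $b$ is $\hat b$ rounded toward zero and $p$ approximates $\hat a$, and let $u_i=\hat a(Z_i)-p(Z_i)$. Then $v(u)\le2M+3$ and $e_i\le|\Delta_i|+6/N$. By (4.1), rounding $\hat b$ changes the sum by at most $3Cn^{-3/2}\sum_i|W_i|=o_{\mathbf P}(1)$. Hence (4.2) and (4.3) give

$$\Bigl|\sum_iW_i\psi_i(\Delta_i)\Bigr|\le(2M+c+4)\delta N+\frac{15C^2}\delta\sum_i(W_i^2+\sigma^2)\Bigl(|\Delta_i|+\frac6N\Bigr)^2+o_{\mathbf P}(1). \tag{4.4}$$

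Apply Lemma 2.2 with $\varepsilon_i=W_i^2-E(W_i^2\mid T_i)$, $x_i=X_i$ and the Lipschitz function $\min(u^2,1)$. Together with (3.1), it shows that

$$\sum_iW_i^2\Delta_i^2\le\sigma^2\sum_i\Delta_i^2+o_{\mathbf P}(\rho_n)=o_{\mathbf P}(\rho_n).$$

Also $N^{-2}\sum_i(W_i^2+\sigma^2)=O_{\mathbf P}(1)$. So for fixed $\delta$, the middle term on the right of (4.4) is $o_{\mathbf P}(\rho_n)$. Since $N\le2\rho_n$ and $\delta$ is arbitrary, the lemma follows. □

PROOF OF (3.3) IN CASE (b). Fix $\tau>0$, let $s=\pm\tau/\sqrt n$, and define

$$\psi_i(u)=\frac1s\int_u^{u+sh_2(T_i)}r_i(y)\,dy.$$

Almost everywhere, $\psi_i'(u)=[r_i(u+sh_2(T_i))-r_i(u)]/s$. The bound $|r_i(y)|\le C_3|y|$ therefore gives (4.1), with a constant depending on $\tau$.

By (3.4), the left side of (3.5) equals $s$ times

$$S_n-\frac s2\sum_iw(T_i)h_2^2(T_i)+\sum_iW_i\psi_i(\Delta_i)+O\Bigl(\sum_i\Delta_i^2+\tau^2\Bigr).$$

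The last two terms are $o_{\mathbf P}(\rho_n)$, by Lemma 4.2 and (3.1). Using (3.5) for both signs of $s$, we conclude that

$$|S_n|\le\tfrac12\tau\sqrt n\,\sup(wh_2^2)+o_{\mathbf P}(\rho_n).$$

As $\tau$ is arbitrary, (3.3) holds, and Theorem 3.1 is proved in both cases. □

## REFERENCES

BERCU, B. and TOUATI, A. (2008). Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.* **18** 1848–1869.

BIRMAN, M. Š. and SOLOMJAK, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik* **73**.

CHENG, G. and SHANG, Z. (2015). Joint asymptotics for semi-nonparametric regression models with partially linear structure. *Ann. Statist.* **43** 1351–1390.

KOSOROK, M. R. (2008). *Introduction to Empirical Processes and Semiparametric Inference.* Springer, New York.

LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

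ŁOCHOWSKI, R. M. (2014). Integration of rough paths: the truncated variation approach. arXiv:1409.3757.

MAMMEN, E. and VAN DE GEER, S. (1997). Penalized quasi-likelihood estimation in partial linear models. *Ann. Statist.* **25** 1014–1035.

OSSIANDER, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.* **15** 897–919.

POLLARD, D. (1985). New ways to prove central limit theorems. *Econometric Theory* **1** 295–313.

RAKHLIN, A. and SRIDHARAN, K. (2015). On equivalence of martingale tail bounds and deterministic regret inequalities. arXiv:1510.03925.

VAN DE GEER, S. (2000). *Empirical Processes in M-Estimation.* Cambridge Univ. Press.

WEDDERBURN, R. W. M. (1974). Quasi-likelihood functions, generalized linear models, and the Gauss–Newton method. *Biometrika* **61** 439–447.

ZINKEVICH, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of the Twentieth International Conference on Machine Learning* 928–936.
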